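# Optimal Private Estimation of Approximately Sparse Covariance with Entropic Sparsifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the cost of $(\varepsilon,\delta)$-differential privacy for estimating an approximately sparse sub-Gaussian covariance matrix in operator norm. Suppose that its rows lie in a weak $\ell_q$ ball of radius $s$, where $0\le q<1$, and put $k_\alpha=s\alpha^{-q}$. In dimension $d\ge k_\alpha^{2/(1-q)}$, the sample complexity for error $\alpha$ is
$$
\widetilde\Theta\left(\frac{k_\alpha^{2/(1-q)}}{\alpha^2}+\frac{k_\alpha^{\zeta(q)}\sqrt d}{\alpha\varepsilon}\right),\qquad \zeta(q)=\max\left\{\frac2{2-q},\frac1{2-2q}\right\}.
$$
The case $q=0$ is the rate of Zhang (2026). The privacy term has a phase transition at $q=2/3$, which has no non-private counterpart. More generally, when the sample size is at most $d$, one polynomial-time estimator with no sparsity parameter is nearly minimax for every decay profile of the rows.

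The main tool is a private sparsifier that samples from an entropy-regularized spectral approximation of its input, so that it need not locate the input's nonzero entries. A row-by-row identity shows that the dual solution of this approximation is always delocalized. This yields both accuracy and privacy.

## 1 Introduction

When there are more variables than observations, a covariance matrix can be estimated in operator norm only under structural assumptions. The standard assumption is that each variable is strongly correlated with few others. The weak correlations need not vanish, and many of them together can create a large eigenvalue.

For this reason, the non-private theory is stated for approximately sparse classes. Bickel and Levina (2008) analyze thresholding when the rows lie in an $\ell_q$ ball with $0\le q<1$. Cai and Zhou (2012) show that its rate $s(\log d/n)^{(1-q)/2}$ is minimax in high dimensions, also over weak $\ell_q$ balls.

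Under differential privacy, the optimal rate has been found for exact sparsity. For $k$ nonzero entries per row, Kumar et al. (2026) prove a lower bound of $\widetilde\Omega(k^2/\alpha^2+k\sqrt d/(\alpha\varepsilon))$ samples, in a range of $k$ below $\sqrt d$ and for $\delta\lesssim\varepsilon^2/d^2$. Zhang (2026) attains this bound by privately selecting a random subset of the nonzero entries. That paper leaves open both approximate sparsity and larger $\delta$.

Without privacy, the $\ell_q$ rate is obtained from the exactly sparse rate by substituting for $k$ the number of entries per row that cannot be ignored, namely $k_\alpha^{1/(1-q)}$. *Does this substitution also give the cost of privacy, and if not, what does?*

**Our contribution.** The substitution overestimates the privacy term polynomially for every $0<q<1$. Put $u=\sqrt d/(n\varepsilon)$, and suppose that the $k$-th largest entry of each row is at most $a_k$ in absolute value. We show that for $n\le d$ and every such profile, the minimax error is
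$$
\max_{k}\ \min\left\{1,\ ka_k,\ \frac k{\sqrt n}+\min\Big\{ku,\sqrt{k^{3/2}a_ku}\Big\}\right\}\tag{1}
$$
up to logarithmic factors. The same holds for larger $n$ when the dominant $k$ is at most $\sqrt d$. The estimator is not given the profile, runs in polynomial time, and is private on all inputs. The lower bound holds whenever $\delta\log(1/\delta)\le\max\{1/n,\varepsilon/d\}$.

The square-root term in (1) explains the phase transition. Consider a layer with $k$ entries of size $t$ in each row, where $\alpha/k\le t\le\alpha/\sqrt k$. At accuracy $\alpha$ it has about $r=(kt/\alpha)^2$ relevant parameters per row. Releasing them costs
$$
\frac{\sqrt{dkr}}{\alpha\varepsilon}=\frac{k^{3/2}t\sqrt d}{\alpha^2\varepsilon}
$$
samples. In an $\ell_q$ ball we have $k=st^{-q}$, so the cost is proportional to $t^{1-3q/2}$. For $q<2/3$, the hardest instances have larger entries with random signs. For $q>2/3$, they have many small entries arranged in blocks of rank one.

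**Technical ingredients.** To reach this cost, we release a synthetic sparse matrix that is spectrally close to the layer but whose support may be different. There are three ingredients.

(i) **An entropic sparsifier.** We approximate the layer by the mean of a signed Poisson matrix, trading the entropy of the intensities against a soft operator norm. We then release one sample of that matrix.

(ii) **Delocalization and stability.** The dual solution has a factor $Q$ whose rows all have squared norm $O(\log d)$. As a result, the privacy loss of a perturbation $H$ is controlled by $\|HQ\|_F$.

(iii) **A one-pass filter.** An arbitrary observation can have $\|HQ\|_F\approx k\sqrt d/n$, but a typical one has $\|HQ\|_F\approx\sqrt{kd}/n$. One round of downweighting enforces the typical value on every dataset that passes a private test.

**Related work.** The closest papers are Zhang (2026) and Kumar et al. (2026). From the former we take the idea of treating dyadic scales separately and bounding a randomized reconstruction by matrix concentration. Our sparsifier is also related to the synthetic graphs of Eliáš et al. (2020), who combine entropic mirror descent with a stable regularized semidefinite program to preserve cuts. Appendix A gives the other sources.

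## 2 Preliminaries

**Approximately sparse covariance.** The dataset $D$ consists of i.i.d. mean-zero vectors $X_1,\dots,X_n\in\mathbb R^d$ with covariance $\Sigma$. We assume $\mathbb E e^{v^\top X}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$, where $\sigma$ is known. After rescaling, $\sigma=1$ and $0\preceq\Sigma\preceq I$.

For a symmetric matrix $Z$, let $a_k(Z)$ be the maximum over rows of the $k$-th largest absolute entry of the row. The sequence $a(Z)$ is the *profile* of $Z$. It satisfies $|a_k(Z)-a_k(Z')|\le\|Z-Z'\|_{\max}$.

For $1=a_1\ge\dots\ge a_d\ge0$, let $\mathcal P(a)$ be the class of distributions as above with $a_k(\Sigma)\le a_k$ for all $k$. The weak $\ell_q$ class of radius $s\ge1$ has $a_k=\min\{1,(s/k)^{1/q}\}$. For $q=0$ it has $a_k=\mathbf 1\{k\le s\}$.

**Definition 1 (Differential privacy).** A law $P$ is $(\varepsilon,\delta)$-close to $P'$ if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$. Write $D\sim D'$ if the datasets differ in one observation. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if the law of $\mathcal M(D)$ is $(\varepsilon,\delta)$-close to that of $\mathcal M(D')$ whenever $D\sim D'$.

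**Additional notations.** Assume $d\ge2$, $0<\varepsilon\le1$ and $0<\delta,\beta\le1/10$, where $\beta$ is the failure probability. Put
$$
L=C_0\log\frac{nd}{\varepsilon\delta\beta},\qquad \nu=\frac1{n\varepsilon},\qquad u=\sqrt d\,\nu,\qquad\bar\nu=L^7\nu,\qquad\bar u=L^7u.
$$
The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. We take $C_0$ large, so that $\sqrt L$ exceeds each of them. A probability is *negligible* if it is at most $(ndL)^Ce^{-cL}$, and hence at most $\min\{\delta,\beta\}$. The notation $\widetilde\Theta$ hides powers of $L$, which may depend on $q$.

The symbol $\circ$ is the entrywise product. Exponential and hyperbolic functions of a symmetric matrix act on its eigenvalues. We write $\|Z\|_{\rm row}=\max_i\sum_j|Z_{ij}|$, which bounds $\|Z\|_{\rm op}$ for symmetric $Z$. Finally, $B_{ii}=e_ie_i^\top$ and $B_{ij}=e_ie_j^\top+e_je_i^\top$ for $i<j$.

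**Standard facts.**

* *Gaussian mechanism* (Dwork and Roth, 2014). For a query of $\ell_2$ sensitivity $\Delta$, Gaussian noise of standard deviation at least $L^{5/2}\Delta/\varepsilon$ gives $(\varepsilon/L^2,2e^{-L/2})$-closeness.
* *Composition.* For a fixed pair $D,D'$, the closeness parameters of adaptive steps add. If they hold only outside a set of histories that the run on $D$ reaches with probability $\delta_0$, then $\delta_0$ is added to the final $\delta$. Indeed, letting the run on $D$ imitate the run on $D'$ at those histories changes its law by at most $\delta_0$.
* *Matrix tail bound* (Tropp, 2012, Theorem 3.6). For independent symmetric $Z_e$ and $z>0$,
$$
\Pr\Big(\lambda_{\max}\big(\textstyle\sum_eZ_e\big)\ge x\Big)\le e^{-zx}\operatorname{tr}\exp\Big(\sum_e\log\mathbb Ee^{zZ_e}\Big).\tag{2}
$$

## 3 The entropic sparsifier mechanism

**Pre-process: clipping and layers.** Let $Y_l$ be $X_l$ with each coordinate clipped to $[-\sqrt L,\sqrt L]$, and let $S=\frac1n\sum_lY_lY_l^\top$. Adjacent datasets then satisfy $\|S-S'\|_{\max}\le2L/n$.

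Put $t_0=L^2/\sqrt n+\bar\nu$. The *scales* are the numbers $t=2^jt_0\le2$ with integer $j\ge0$. There are at most $L$ of them.

Fix an even, piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. Define
$$
\phi_t(x)=x\big(\chi(x/t)-\chi(x/(2t))\big),\qquad g_t(x)=(|x|-t/2)_+.
$$
These functions and their derivatives act on matrices entrywise. The function $\phi_t$ is supported on $t\le|x|\le4t$, and
$$
|\phi_t|\le4t,\qquad|\phi_t'|\le C,\qquad|\phi_t''|\le C/t.
$$
We call $\phi_t(S)$ the *layer* at scale $t$.

> **Algorithm 1: Adaptive private covariance estimation**
>
> **Input:** $D$ and the public parameters $\varepsilon,\delta,\beta$.
>
> 1. Clip the observations and form $S$.
> 2. For each power of two $k\le d$, release $\tilde a_k=a_k(S)+\mathcal N(0,(L^5\nu)^2)$. Set $\tilde a_k=0$ for $k>d$.
> 3. For each scale $t$, let $k$ be the least power of two with $\tilde a_k\le t/4$.
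>    * **(a)** If $k=1$ or $t\le\max\{\bar u/\sqrt k,\sqrt k\,\bar\nu\}$, set $\widehat T_t=0$.
>    * **(b)** Otherwise, if $t\ge\sqrt k\,\bar u$, obtain $\widehat T_t$ by Gaussian release.
>    * **(c)** Otherwise, obtain $\widehat T_t$ by filtering and sparsifying.
> 4. Return $\widehat\Sigma=\sum_t\widehat T_t$.

**Stage I: Private profile estimation.** Call a symmetric matrix *$(t,k)$-sparse* if each row has at most $k$ entries exceeding $t/2$ in absolute value. Except with negligible probability, every noise in Step 2 is at most $L^6\nu\le t_0/L$ in absolute value. In that case the chosen $k$ satisfies $a_k(S)\le t/3$ or $k>d$. Therefore, for any dataset,
$$
\text{every symmetric $Z$ with $\|Z-S\|_{\max}\le t/6$ is $(t,k)$-sparse.}\tag{3}
$$

**Stage II: Gaussian release of large entries.** In branch (b), draw independent symmetric matrices $G_1,G_2$ with independent $\mathcal N(0,L^8ku^2)$ entries on and above the diagonal. Put
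$$
J=\{(i,j):(g_t(S)+G_1)_{ij}>t/4\},\qquad\widehat T_t=\mathbf 1_J\circ(\phi_t(S)+G_2).
$$

**Stage III: Sparsification of intermediate entries.** The sparsifier takes a symmetric matrix $T$ and parameters $0<\gamma\le\rho$. Put $\lambda=\rho/\gamma$ and $w=\gamma^2/\rho$, and let $F$ be an antiderivative of $\operatorname{arsinh}$. Let $W$ be the symmetric matrix minimizing the smooth, strongly convex function
$$
\gamma\operatorname{tr}F(W)+\frac\gamma d\sum_{i,j}\cosh(\lambda W_{ij})-\langle T,W\rangle,\tag{4}
$$
where $F$ acts on eigenvalues. The first-order condition is
$$
T=\gamma U+A,\qquad W=\sinh U,\qquad A_{ij}=\frac\rho d\sinh(\lambda W_{ij}).\tag{5}
$$
For $i\le j$, draw independent Poisson variables $N_{ij}^\pm$ with means
$$
\mu^\pm_{ij}=\frac{\rho}{2dw}e^{\pm\lambda W_{ij}}.
$$
The output is
$$
\operatorname{Sp}(T)=w\sum_{i\le j}(N^+_{ij}-N^-_{ij})B_{ij},
$$
and its mean is $A$. We also define the $d\times2d$ matrix
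$$
Q(T)=2^{-1/2}\big(e^{U/2},\ e^{-U/2}\big).
$$
With $\Gamma=\operatorname{diag}(I,-I)$, it satisfies $QQ^\top=\cosh U$ and $Q\Gamma Q^\top=W$.

Branch (c) uses
$$
\rho=4kt,\qquad\gamma=\sqrt{k^{3/2}t\bar u}+k^{3/2}\bar\nu.
$$
Since branch (a) was not taken,
$$
k^{3/2}\bar\nu\le\gamma\le2kt,\qquad t\ge\sqrt k\,\bar\nu,\qquad w\ge\sqrt k\,\bar u/4.\tag{6}
$$
Moreover, $\|\phi_t(Z)\|_{\rm row}\le\rho$ for every $(t,k)$-sparse $Z$.

The filter is based on the score
$$
f(Z,y)=\frac{\big\|(\phi_t'(Z)\circ yy^\top)\,Q(\phi_t(Z))\big\|_F}{L^2\sqrt{kd}}.
$$
Put $f_l=f(S,Y_l)$ and $\eta=2\varepsilon L^{-6}$, and define
$$
N(D)=\min_{j=0,1,2,\dots}\big(j+\#\{l:f_l>1+j\eta\}\big).
$$
Release $N(D)+\mathcal N(0,(L^3/\varepsilon)^2)$. If the result exceeds $L^4/\varepsilon$, set $\widehat T_t=0$. Otherwise set
$$
\omega_l=\min\{1,(3-f_l)_+\},\qquad\bar S=\frac1n\sum_l\omega_lY_lY_l^\top,\qquad\widehat T_t=\operatorname{Sp}(\phi_t(\bar S)).
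$$

We describe the algorithm in real arithmetic. Its only non-elementary step is the convex program (4), solved twice per scale. The ellipsoid method solves it to accuracy $2^{-b}$ in time polynomial in $n,d,L$ and $b$.

## 4 Analysis of Approximation Error and Privacy

Define
$$
\mathcal R_k(x)=\min\left\{kx,\ \frac k{\sqrt n}+\min\Big\{ku,\sqrt{k^{3/2}xu}\Big\}+k^{3/2}\nu\right\},\qquad\mathcal R(a)=\max_{k\le d}\mathcal R_k(a_k).
$$

**Theorem 1 (Privacy and accuracy).** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private. For every mean-zero $1$-sub-Gaussian distribution, with probability at least $1-\beta$,*
$$
\|\widehat\Sigma-\Sigma\|_{\rm op}\le L^{10}\,\mathcal R(a(\Sigma)).
$$

Clipping the eigenvalues of $\widehat\Sigma$ to $[0,1]$ at most doubles this error and also caps it at $1$.

**Theorem 2 (Lower bound).** *Suppose $\delta\log(1/\delta)\le\max\{1/n,\varepsilon/d\}$. Fix a profile $1=a_1\ge\dots\ge a_d\ge0$, an index $k\le d$, and an $(\varepsilon,\delta)$-differentially private estimator. For each of the quantities*
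$$
\min\Big\{1,\ ka_k,\ ku,\ \sqrt{k^{3/2}a_ku}\Big\},\tag{7}
$$
$$
\min\Big\{1,\ ka_k,\ k/\sqrt n,\ \sqrt{d/n}\Big\},\tag{8}
$$
*there is a Gaussian distribution in $\mathcal P(a)$ under which, with probability at least $c$, the operator-norm error is at least $c$ times that quantity.*

**Corollary 3 (Minimax rates).** *Assume the condition on $\delta$ in Theorem 2, and let $\beta$ be below a small absolute constant.*

1. *If $n\le d$, or if the maximum in $\mathcal R(a)$ is attained at some $k\le\sqrt d$, then the minimax error over $\mathcal P(a)$ is $\widetilde\Theta(\min\{1,\mathcal R(a)\})$, and this agrees with (1).*
2. *Fix $0\le q<1$. Let $\alpha\le c$ and $k_\alpha=s\alpha^{-q}$, and suppose $d\ge k_\alpha^{2/(1-q)}$. The sample complexity for error $\alpha$ over the weak $\ell_q$ class is*
$$
\widetilde\Theta\left(\frac{k_\alpha^{2/(1-q)}}{\alpha^2}+\frac{k_\alpha^{\zeta(q)}\sqrt d}{\alpha\varepsilon}\right),\qquad
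\zeta(q)=\begin{cases}2/(2-q),&q\le2/3,\\ 1/(2-2q),&q\ge2/3.\end{cases}
$$

We prove Theorem 1 and Corollary 3 here, using lemmas from Appendices B and C. Theorem 2 is proved in Appendix D.

### 4.1 Bound of approximation error

Write $a=a(\Sigma)$. By the sub-Gaussian tail bound and the scalar Bernstein inequality, the following hold except with negligible probability:

* no observation is changed by clipping;
* $\|S-\Sigma\|_{\max}\le L/\sqrt n\le t_0/L$;
* every Gaussian noise is within $\sqrt L$ standard deviations of zero.

We work on this event and split the error as
$$
\widehat\Sigma-\Sigma=\underbrace{\sum_t\phi_t(S)-\Sigma}_{\text{thresholding error}}+\underbrace{\sum_t\big(\widehat T_t-\phi_t(S)\big)}_{\text{release error}}.
$$

**Thresholding error.** The first omitted scale is at least $\max\{2,t_0\}\ge\|S\|_{\max}$. Hence the layers telescope to $S_{ij}\chi(S_{ij}/t_0)$. This value is zero if $|\Sigma_{ij}|\le t_0/2$, and it is always within $3t_0$ of $\Sigma_{ij}$. The entrywise error is thus at most $6\min\{|\Sigma_{ij}|,t_0\}$. Summing along a row bounds the operator norm by
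$$
6\sum_{k\le d}\frac1k\min\{ka_k,kt_0\}\le CL^8\,\mathcal R(a).
$$

**Release error.** Fix a scale $t$ and its index $k$. If $k=1$, then $\phi_t(S)=0$ and there is no error. Otherwise $\tilde a_{k/2}>t/4$, which gives $a_{k/2}\ge t/8$. Consequently,
$$
e_t:=\min\Big\{kt,\ \min\big\{k\bar u,\sqrt{k^{3/2}t\bar u}\big\}+k^{3/2}\bar\nu\Big\}\le CL^7\,\mathcal R_{k/2}(a_{k/2}).
$$
We show that the error at this scale is at most $6Le_t$, except with negligible probability.

In branch (a), either condition on $t$ gives $e_t=kt$. By (3), the error is $\|\phi_t(S)\|_{\rm op}\le4kt$.

In branch (b), we have $e_t\ge k\bar u$ and $\|G_1\|_{\max}<t/4$. So $J$ contains the support of $\phi_t(S)$, and it contains only positions with $|S_{ij}|>t/2$. The error is therefore $\mathbf 1_J\circ G_2$, where $J$ is independent of $G_2$ and has at most $k$ positions per row. Since $\sum_{(i,j)\in J,\,i\le j}B_{ij}^2\preceq kI$, inequality (2) bounds its norm by $L^4\sqrt k\,u\cdot\sqrt{kL}\le k\bar u$, except with probability $2de^{-L/2}$.

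In branch (c), we have $e_t=\min\{kt,\gamma\}\ge\gamma/2$. By Lemma 3, all scores are at most $1$. Hence $N(D)=0$, the test passes, and $\bar S=S$. Lemma 2 then bounds the error by $3L\gamma$.

**Combining the bounds.** There are at most $L$ scales, so the total error is at most $CL^9\mathcal R(a)\le L^{10}\mathcal R(a)$. The total failure probability is negligible.

### 4.2 The differential privacy guarantee

Fix arbitrary datasets $D\sim D'$, differing, say, in the first observation. Primes mark quantities computed from $D'$.

**Profile and Gaussian release.** The query in Step 2 has $\ell_2$ sensitivity at most $2L^{3/2}/n$, so its privacy loss is at most $\varepsilon/L^2$. We may discard the negligible set of histories in which (3) fails.

Then $S$ and $S'$ are both $(t,k)$-sparse. The pair $(g_t(S),\phi_t(S))$ therefore changes by at most $CL\sqrt{kd}/n$ in Frobenius norm. Thus branch (b) has privacy loss at most $\varepsilon/L^2$.

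**The test.** Since $2L/n=\eta\bar\nu$, Lemma 6 gives $|f_l-f_l'|\le\eta$ for $l\ne1$. If $j$ attains the minimum in $N(D)$, then using $j+1$ for $D'$ shows $N(D')\le N(D)+2$. The reverse inequality holds by symmetry. So the test has privacy loss at most $\varepsilon/L^2$.

After discarding another negligible set of histories, passing the test implies $N(D)\le m_0:=2L^4/\varepsilon$.

**Stability of the weights.** Suppose the test passes. Since $m_0\eta=4L^{-2}$, at most $m_0$ scores $f_l$ exceed $3/2$. Outside these indices and the index $1$, we have $\omega_l=\omega_l'=1$. This has two consequences.

First, each of $S',\bar S,\bar S'$ is within $(m_0+3)L/n\le\bar\nu/(2L)$ of $S$ in maximum norm. By (3), all of them are $(t,k)$-sparse.

Second, $\sum_{l\ne1}|\omega_l-\omega'_l|\le m_0\eta\le1$. Hence
$$
\bar S'-\bar S=\frac1n\sum_yc_y\,yy^\top,\qquad\sum_y|c_y|\le3,
$$
where each $y$ is a clipped observation with positive weight in at least one dataset. Such a $y$ satisfies $f(S,y)\le3$ or $f(S',y)\le3$. Lemma 6 then gives $f(\bar S,y)\le4$.

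**The sparsifier.** Put $H=\phi_t(\bar S')-\phi_t(\bar S)$ and $Q=Q(\phi_t(\bar S))$. We have $\|\bar S'-\bar S\|_{\max}\le3L/n$, so $\|H\|_{\rm op}\le CkL/n\le\gamma$.

By Taylor's formula, $H$ equals $\phi_t'(\bar S)\circ(\bar S'-\bar S)$ plus a remainder. The remainder has at most $2k$ nonzero entries per row, each of size at most $CL^2/(n^2t)$. Lemma 1 gives $\|Q\|_F\le\sqrt{dL}$. Using (6), we obtain
$$
\|HQ\|_F\le\frac{12L^2\sqrt{kd}}n+\frac{CkL^2\sqrt{dL}}{n^2t}\le\frac{13L^2\sqrt{kd}}n\le52L^{-5}\varepsilon\,w.
$$
By Lemma 5, the sparsifier has privacy loss at most $156L^{-7/2}\varepsilon\le\varepsilon/L^2$.

**Composition.** There are at most $2L+1$ steps, each with privacy loss at most $\varepsilon/L^2$. Their additive parameters and the probabilities of the discarded histories have a negligible sum. The mechanism is therefore $(\varepsilon,\delta)$-differentially private, and Theorem 1 is proved. ∎

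### 4.3 Matching the bounds

*Proof of Corollary 3.* For part 1, first let $k\le\sqrt d$. Then $k^{3/2}\nu\le\sqrt k\,u$. A minimum is at most the geometric mean, so
$$
\min\{ka_k,k^{3/2}\nu\}\le\min\Big\{ka_k,\ ku,\ \sqrt{k^{3/2}a_ku}\Big\}.
$$
Thus the term $k^{3/2}\nu$ affects $\mathcal R_k(a_k)$ by at most a constant factor. It follows that $\min\{1,\mathcal R_k(a_k)\}$ is at most twice (7) plus (8).

If $k>\sqrt d\ge\sqrt n$, then $\min\{1,\mathcal R_k(a_k)\}$, the $k$-th term of (1), and (8) all equal $\min\{1,ka_k\}$. Part 1 follows from Theorems 1 and 2.

For part 2 with $q=0$, we have $\mathcal R(a)\le s/\sqrt n+2su$, and we apply Theorem 2 with $k=\lfloor s\rfloor$.

For $q>0$, extend $a_k$ to real $k$, and put $k_1=k_\alpha^{2/(2-q)}$ and $k_2=k_\alpha^{1/(1-q)}$. Then $k_\alpha\le k_1\le k_2$, and
$$
a_{k_1}=\alpha/\sqrt{k_1},\qquad a_{k_2}=\alpha/k_2,\qquad\max\{k_1,\sqrt{k_2}\}=k_\alpha^{\zeta(q)}.
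$$
There are three ranges of $k$:

* For $k\le k_1$, we have $ku\le k_\alpha^{\zeta(q)}u$.
* On $[k_1,k_2]$, the function $k^{3/2}a_k$ is monotone, and hence at most $\alpha k_\alpha^{\zeta(q)}$.
* For $k\ge k_2$, we have $ka_k\le\alpha$.

Therefore $\mathcal R(a)\le3\alpha$ whenever
$$
n\ge\frac{k_2^2}{\alpha^2}+\frac{k_\alpha^{\zeta(q)}\sqrt d+k_2^{3/2}}{\alpha\varepsilon}.
$$
Replacing $\alpha$ by $\alpha/(3L^{10})$ multiplies this requirement by at most a power of $L$. The assumption $k_2\le\sqrt d$ gives $k_2^{3/2}\le k_\alpha^{\zeta(q)}\sqrt d$. This proves the upper bound.

Conversely, if $n\le k_2^2/\alpha^2$, then (8) at $k=\lfloor k_2\rfloor$ is at least $c\alpha$. If $k_1u\ge\alpha$, then (7) at $\lfloor k_1\rfloor$ is at least $c\alpha$. If $\sqrt{k_2}\,u\ge\alpha$, the same is true of (7) at $\lfloor k_2\rfloor$. Rescaling $\alpha$ by a constant gives the lower bound. ∎

## 5 Discussion

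In high dimensions, the private minimax error is determined by the row profile through (1), and adapting to the profile costs only logarithmic factors. This answers the question of Zhang (2026) on approximate sparsity. It also extends the lower bound for exact sparsity to $\delta$ of order $1/(n\log n)$.

Three questions remain. First, our upper and lower bounds need not match when $n>d$ and the dominant $k$ exceeds $\sqrt d$. Thresholding can be suboptimal in that regime even without privacy. Second, the factor $L^{10}$ was chosen to keep the proofs short, and we do not know the exact logarithmic dependence. Third, it would be useful to know whether sparse precision matrices have the same transition at $q=2/3$.

### AI use statement

This manuscript, including its proofs, was produced by an AI system.

## Appendix A. Additional related works

**Private sparse estimation.** Wang and Xu (2021) threshold a perturbed empirical covariance. As Kumar et al. (2026) note, this needs a sample size at least linear in $d$ under the sub-Gaussian normalization. Gu and Cai (2026) study the related problem of private support recovery.

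**Sparsification and filtering.** Unbiased entry sampling for spectral approximation goes back to Achlioptas and McSherry (2007). Matrix exponential potentials are standard in semidefinite optimization (Arora and Kale, 2016). Our test follows the propose-test-release method of Dwork and Lei (2009), with a ladder of outlier thresholds as in Brown et al. (2023).

**Lower bounds.** The proof of (7) uses fingerprinting (Bun et al., 2014; Narayanan, 2024) in its score and van Trees forms (Cai et al., 2023, 2024). We apply it to blocks whose rank is tuned to the profile. The proof of (8) adapts the construction of Cai and Zhou (2012). We include it because we need it for all profiles and sample sizes.

## Appendix B. Supporting lemmas for the approximation error

**Lemma 1 (Delocalization).** *If $\|T\|_{\rm row}\le\rho$, then the solution of (5) satisfies, for every $i$,*
$$
(\cosh U)_{ii}\le L,\qquad\frac1d\sum_j\cosh(\lambda W_{ij})\le L.
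$$
*In particular, every row of $Q(T)$ has norm at most $\sqrt L$, and $\|U\|_{\rm op}\le L$.*

*Proof.* Fix $i$, and put $y_j=\lambda W_{ij}$ and $M=\max_j|y_j|$. Multiply the $(i,j)$ entry of $T=\gamma U+A$ by $W_{ij}/\gamma$ and sum over $j$. This gives
$$
(U\sinh U)_{ii}+\frac1d\sum_jy_j\sinh y_j=\frac1\rho\sum_jT_{ij}y_j\le M.
$$
Every term on the left is nonnegative, because $U\sinh U\succeq0$. Hence $M\sinh M\le dM$, and so $M\le\log(3d)$.

The inequality $\cosh z\le1+z\sinh z$ now bounds both quantities in the lemma by $1+\log(3d)\le L$. Finally, $QQ^\top=\cosh U$ and $e^{\|U\|_{\rm op}}\le2\operatorname{tr}\cosh U\le2dL$. ∎

**Lemma 2 (Accuracy of the sparsifier).** *If $\|T\|_{\rm row}\le\rho$, then $\|\operatorname{Sp}(T)-T\|_{\rm op}\le3L\gamma$ with probability at least $1-2de^{-L}$.*

*Proof.* By Lemma 1, $\|T-A\|_{\rm op}\le L\gamma$. The matrix $\operatorname{Sp}(T)-A$ is a sum of independent terms $Z=w(N-\mu)B$, where $N$ is Poisson with mean $\mu$ and $B=\pm B_{ij}$. Take $z=1/\gamma$, so that $zw\le1$. Then
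$$
\log\mathbb Ee^{zZ}=\mu\big(e^{zwB}-I-zwB\big)\preceq z^2w^2\mu B^2.
$$
The sum of the right-hand sides is diagonal. Its $i$-th entry is
$$
z^2w^2\sum_j(\mu_{ij}^++\mu_{ij}^-)=\frac1d\sum_j\cosh(\lambda W_{ij})\le L.
$$
Apply (2) with $x=2L\gamma$ to the sum and to its negative. ∎

**Lemma 3 (Typical scores).** *Under the sampling model, except with negligible probability, $f_l\le1$ for all $l$ at every scale that uses branch (c).*

*Proof.* Fix $l$ and a pair $(t,k)$ satisfying the conditions of branch (c). The matrix $Z=S-Y_lY_l^\top/n$ is independent of $x=X_l$. Condition on $Z$, and put $M=\phi_t'(Z)$ and $Q=Q(\phi_t(Z))$. Except with negligible probability, for all $i$ and $m$,
$$
x_i^2\le L,\qquad\Big(\sum_jM_{ij}Q_{jm}x_j\Big)^2\le L\sum_jM_{ij}^2Q_{jm}^2.
$$
Take a union bound over all $l,t,k$, which covers the data-dependent choice of $k$.

By (3), $Z$ is $(t,k)$-sparse for the chosen $k$. So each column of $M$ has squared norm at most $Ck$, and Lemma 1 gives
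$$
\|(M\circ xx^\top)Q\|_F^2=\sum_{i,m}x_i^2\Big(\sum_jM_{ij}Q_{jm}x_j\Big)^2\le CL^2k\|Q\|_F^2\le CL^3kd.
$$
Since $Y_l=x$, we obtain $f(Z,Y_l)\le1/2$. The deterministic Lemma 6 below then gives $f_l\le1/2+\eta\le1$. ∎

## Appendix C. Supporting lemmas for the privacy guarantee

In Lemmas 4 and 5, assume that $\|T\|_{\rm row},\|T'\|_{\rm row}\le\rho$ and that $H=T'-T$ satisfies $\|H\|_{\rm op}\le\gamma$. Write $Q=Q(T)$, $Q'=Q(T')$ and $h=\|HQ\|_F$.

**Lemma 4 (Stability).** *We have*
$$
\|Q'-Q\|_F\le\frac h\gamma,\qquad\langle A'-A,W'-W\rangle\le\frac{h^2}\gamma,\qquad\|W'-W\|_{\max}\le\frac{2\sqrt L\,h}\gamma.
$$

*Proof.* The Cauchy–Schwarz inequality applied to $\int_y^xe^{z/2}\,dz$ gives $(x-y)(e^x-e^y)\ge4(e^{x/2}-e^{y/2})^2$. Averaging this with the same inequality at $(-x,-y)$ yields
$$
(x-y)(\sinh x-\sinh y)\ge2(e^{x/2}-e^{y/2})^2+2(e^{-x/2}-e^{-y/2})^2.
$$
Let $(x_i,v_i')$ and $(y_j,v_j)$ be orthonormal eigenpairs of $U'$ and $U$. For any functions $p_1,p_2$ acting on eigenvalues,
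$$
\langle p_1(U')-p_1(U),\,p_2(U')-p_2(U)\rangle=\sum_{i,j}\langle v'_i,v_j\rangle^2\big(p_1(x_i)-p_1(y_j)\big)\big(p_2(x_i)-p_2(y_j)\big).
$$
With $E=Q'-Q$, the scalar inequality therefore gives $\langle U'-U,W'-W\rangle\ge4\|E\|_F^2$.

Now pair the identity $H=\gamma(U'-U)+(A'-A)$ with
$$
W'-W=E\Gamma Q^\top+Q\Gamma E^\top+E\Gamma E^\top.
$$
We obtain
$$
4\gamma\|E\|_F^2+\langle A'-A,W'-W\rangle\le\langle H,W'-W\rangle\le2h\|E\|_F+\gamma\|E\|_F^2.
$$
The inner product on the left is nonnegative, because $A_{ij}$ is increasing in $W_{ij}$. This proves the first bound. The second follows from $2hz-3\gamma z^2\le h^2/\gamma$.

For the third, write $W'-W=E\Gamma Q'^\top+Q\Gamma E^\top$ and use the bound of Lemma 1 on the rows of $Q$ and $Q'$. ∎

**Lemma 5 (Privacy of the sparsifier).** *If $h\le\kappa w$ with $0<\kappa\le1/(2\sqrt L)$, then the law of $\operatorname{Sp}(T)$ is $(3L^{3/2}\kappa,2e^{-L})$-close to that of $\operatorname{Sp}(T')$.*

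*Proof.* Index the Poisson variables by $e=(i,j,\pm)$, and put
$$
\xi_e=\log(\mu_e/\mu_e')=\pm\lambda(W_{ij}-W'_{ij}).
$$
Recall that $\lambda/\gamma=1/w$ and $w(\mu_{ij}^+-\mu_{ij}^-)=A_{ij}$. Lemma 4 gives
$$
|\xi_e|\le2\sqrt L\kappa\le1,\qquad\sum_e(\mu_e-\mu_e')\xi_e\le\frac\lambda w\langle A'-A,W'-W\rangle\le\kappa^2.
$$
Since $\xi^2\le2\xi(1-e^{-\xi})$ on $[-1,1]$, it follows that $\sum_e\mu_e\xi_e^2\le2\kappa^2$.

The log-likelihood ratio of the counts is $\Lambda=\sum_e(N_e\xi_e-\mu_e+\mu_e')$. Under $T$, its mean is a Kullback–Leibler divergence. It is at most the symmetrized divergence $\sum_e(\mu_e-\mu_e')\xi_e\le\kappa^2$. For $z=1/(2\sqrt L\kappa)$,
$$
\log\mathbb Ee^{z(\Lambda-\mathbb E\Lambda)}=\sum_e\mu_e\big(e^{z\xi_e}-1-z\xi_e\big)\le2z^2\kappa^2=\frac1{2L}.
$$
Markov's inequality gives $\Pr(\Lambda>\kappa^2+2L^{3/2}\kappa)\le2e^{-L}$. This proves closeness of the counts, and hence of the outputs. ∎

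**Lemma 6 (Stability of the scores).** *In branch (c), let $Z,Z'$ be $(t,k)$-sparse with $\Delta:=\|Z-Z'\|_{\max}\le\bar\nu/L$. If $\|y\|_\infty\le\sqrt L$, then*
$$
|f(Z,y)-f(Z',y)|\le\Delta/\bar\nu.
$$

*Proof.* Put $M=\phi_t'(Z)\circ yy^\top$ and $Q=Q(\phi_t(Z))$, and define $M',Q'$ in the same way from $Z'$. Row sums give
$$
\|M'\|_{\rm op}\le CkL,\qquad\|M-M'\|_{\rm op}\le\frac{CkL\Delta}t,\qquad\|\phi_t(Z)-\phi_t(Z')\|_{\rm op}\le Ck\Delta\le\gamma.
$$
By Lemmas 1 and 4, $\|Q\|_F\le\sqrt{dL}$ and $\|Q-Q'\|_F\le Ck\Delta\sqrt{dL}/\gamma$. Therefore
$$
|f(Z,y)-f(Z',y)|\le\frac{\|M-M'\|_{\rm op}\|Q\|_F+\|M'\|_{\rm op}\|Q-Q'\|_F}{L^2\sqrt{kd}}\le\frac{C\Delta}{\sqrt L}\left(\frac{\sqrt k}t+\frac{k^{3/2}}\gamma\right).
$$
By (6), the last bracket is at most $2/\bar\nu$. ∎

## Appendix D. Proof of the lower bound

Throughout, $c_0$ is a sufficiently small absolute constant. Coordinates not used in a construction are independent with variance $1/2$. Every Gaussian distribution below has covariance at most $I$, and so is $1$-sub-Gaussian.

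### D.1 The privacy term (7)

**Blocks of prescribed rank.** Let $k\ge2$. Choose powers of two $r\le m$ with $k/4<m\le k/2$. Partition $[m]$ into $r$ equal groups, and let $V\in\mathbb R^{r\times m}$ have their normalized indicator vectors as rows. Thus $VV^\top=I_r$. Put
$$
b=c_0\min\big\{m^{-1/2},\ a_k\sqrt{m/r},\ \sqrt r\,u\big\}.
$$
Let $\Sigma_\theta$ be block diagonal with $\lfloor d/(2m)\rfloor$ blocks of the form
$$
\frac12I_{2m}+\begin{pmatrix}0&\Theta V\\(\Theta V)^\top&0\end{pmatrix},\qquad\Theta\in[-b,b]^{m\times r}.
$$
Each block has its own $\Theta$, and $\theta\in\mathbb R^p$ lists all their entries, so $p\ge dr/4$. Each row has at most $m\le k-1$ nonzero off-diagonal entries, all of size at most $b\sqrt{r/m}\le a_k$. Hence the profile constraint holds.

**The prior.** On $[-b,b]^{m\times r}$, let
$$
\psi_0(\Theta)=\prod_{i,j}b^{-1/2}\cos\frac{\pi\Theta_{ij}}{2b}.
$$
Under the density $\psi_0^2$, the entries are independent, centered and bounded by $b$. So $\|\Theta\|_{\rm op}\le C_1b\sqrt m$ with probability at least $1/2$, for an absolute constant $C_1\ge1$ (Vershynin, 2018, Theorem 4.4.5). Put
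$$
\psi=\psi_0\cdot\min\left\{1,\Big(2-\frac{\|\Theta\|_{\rm op}}{C_1b\sqrt m}\Big)_+\right\}.
$$
The second factor is $(1/b)$-Lipschitz. Hence $\int\psi^2\ge1/2$ and $\int\|\nabla\psi\|_2^2\le Cmr/b^2$.

Draw the blocks independently with density proportional to $\psi^2$, and call the joint density $\Pi$. It is Lipschitz and compactly supported, and
$$
\mathbb E\|\nabla\log\Pi\|_2^2\le Cp/b^2.
$$
On its support, $\frac14I\preceq\Sigma_\theta\preceq\frac34I$.

**The score.** Let $\dot\ell_\theta$ be the gradient in $\theta$ of the log-density of $\mathcal N(0,\Sigma_\theta)$. For $z\in\mathbb R^p$,
$$
\langle z,\dot\ell_\theta(X)\rangle=\tfrac12\big(G^\top MG-\operatorname{tr}M\big),\qquad M=\Sigma_\theta^{-1/2}\big(\Sigma_z-\tfrac12I\big)\Sigma_\theta^{-1/2},
$$
where $G$ is standard Gaussian. Since $\|M\|_F\le4\sqrt2\|z\|_2$, this variable is centered and has sub-exponential norm at most $C\|z\|_2$. In particular, $\|\dot\ell_\theta(X)\|_1$ has sub-exponential norm at most $Cp$.

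**Fingerprinting.** Given a private estimator $\widehat\Sigma$, multiply the upper-right part of each block by $V^\top$ and clip the entries to $[-b,b]$. The resulting private estimator $\hat\theta$ satisfies
$$
\|\hat\theta-\theta\|_2^2\le\min\left\{4pb^2,\ \frac pm\|\widehat\Sigma-\Sigma_\theta\|_{\rm op}^2\right\}.\tag{9}
$$
Put $\mathcal E=\mathbb E\|\hat\theta-\theta\|_2^2$ and $Z_l=\langle\hat\theta-\theta,\dot\ell_\theta(X_l)\rangle$. Integration by parts in $\theta$ gives
$$
p=\mathbb E\langle\hat\theta-\theta,\nabla\log\Pi(\theta)\rangle+\sum_{l=1}^n\mathbb EZ_l.\tag{10}
$$

Define $Z_l'$ like $Z_l$, but compute $\hat\theta$ with $X_l$ replaced by an independent copy. Then $\mathbb EZ_l'=0$ and $\mathbb E|Z_l'|\le C\sqrt{\mathcal E}$. Both $|Z_l|$ and $|Z_l'|$ are at most $2b\|\dot\ell_\theta(X_l)\|_1$, so their tails are at most $2e^{-x/(Cbp)}$. Privacy gives, for $x>0$,
$$
\Pr(Z_l>x)\le e^\varepsilon\Pr(Z_l'>x)+\delta,\qquad\Pr(Z_l<-x)\ge e^{-\varepsilon}\Pr(Z_l'<-x)-\delta.
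$$
Integrate these inequalities up to $Cbp\log(1/\delta)$, and use the tail bound beyond that point. This yields
$$
\mathbb EZ_l\le C\varepsilon\sqrt{\mathcal E}+Cbp\,\delta\log(1/\delta).
$$
Substituting into (10),
$$
p\le C\sqrt{\mathcal E}\left(\frac{\sqrt p}b+n\varepsilon\right)+Cp\cdot nb\,\delta\log(1/\delta).
$$
We have $b\le c_0\min\{1,d/(n\varepsilon)\}$, so the assumption on $\delta$ makes the last term at most $p/2$. Also $n\varepsilon\le2\sqrt p/b$. Hence $\mathcal E\ge cpb^2$.

By the first bound in (9), $\|\hat\theta-\theta\|_2^2\ge cpb^2$ with probability at least $c$. On that event, the second bound gives
$$
\|\widehat\Sigma-\Sigma_\theta\|_{\rm op}\ge cb\sqrt m=cc_0\min\left\{1,\ \frac{ma_k}{\sqrt r},\ \sqrt{mr}\,u\right\}.
$$

**Choice of rank.** Put $r_*=\sqrt m\,a_k/u$.

* If $r_*\le1$, take $r=1$. The minimum is $\min\{1,ma_k\}$.
* If $r_*\ge m$, take $r=m$. The minimum is $\min\{1,mu\}$.
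* Otherwise take $r$ within a factor of two of $r_*$. The minimum is at least $c\min\{1,\sqrt{m^{3/2}a_ku}\}$.

This proves the bound (7) for $k\ge2$. For $k=1$, the same argument applies to $\Sigma_\theta=\frac12I+\operatorname{diag}(\theta)$, with $m=r=1$ and $p=d$. ∎

### D.2 The sampling term (8)

For $k\le8$, it suffices to note that the $n$-sample Gaussian laws with covariances $\frac12I$ and $\frac12I+c_0n^{-1/2}e_1e_1^\top$ have total variation distance at most $1/2$.

For $k>8$, put $m=\lfloor k/8\rfloor$, $h=\lfloor d/2\rfloor$ and
$$
b=c_0\min\left\{\frac1m,\ a_k,\ \frac1{\sqrt n},\ \frac1m\sqrt{\frac dn}\right\}.
$$
Choose a uniformly random $h\times h$ zero-one matrix with row sums $m$ and column sums at most $2m$. Multiply its $i$-th row by $b\tau_i$, where the $\tau_i$ are independent uniform signs, and call the result $B$. The matrix
$$
\Sigma=\frac12I+\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}
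$$
satisfies the profile constraint, and $\|\Sigma-\frac12I\|_{\rm row}\le1/4$.

Condition on all rows of $B$ except the $i$-th. The support of row $i$ is then a uniform $m$-subset of the columns that are not yet full. There are at least $h/2$ such columns.

Let $\Sigma_0$ be the covariance with row $i$ of $B$ set to zero, and put $K=\Sigma_0^{-1}$. Then $Ke_i=2e_i$, and a Neumann series gives $\|K\|_{\rm row}\le4$. View a possible row as a vector $v\in\mathbb R^d$. Put $\Delta_v=e_iv^\top+ve_i^\top$, and let $p_v$ be the density of $\mathcal N(0,\Sigma_0+\Delta_v)$. Gaussian integration gives
$$
\int\frac{p_vp_{v'}}{p_0}=\det(I-K\Delta_vK\Delta_{v'})^{-1/2}=\frac1{1-2v^\top Kv'}\le e^{4|v^\top Kv'|},
$$
where we used $|v^\top Kv'|\le4mb^2\le1/4$.

Fix $v$ and put $z_j=4nb|(Kv)_j|$. Then $z_j\le16nb^2\le1$ and $\sum_jz_j\le16nb^2m$. The exponential moment of a sum sampled without replacement is at most that of a sum sampled with replacement (Hoeffding, 1963, Theorem 4). Hence
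$$
\mathbb E_{v'}e^{4n|v^\top Kv'|}\le\Big(1+\frac4h\sum_jz_j\Big)^m\le e^{64nb^2m^2/h}\le\frac54.
$$
Thus, for either value of $\tau_i$, the mixture law of the $n$ observations has $\chi^2$ divergence at most $1/4$ from $p_0^{\otimes n}$. The two mixtures are therefore within total variation distance $1/2$, and every guess of $\tau_i$ is wrong with probability at least $1/4$.

Let $\widehat B$ be the corresponding block of $\widehat\Sigma$, and guess $\tau_i$ by the sign of $(\widehat B\mathbf 1)_i$. With probability at least $1/8$, at least $h/8$ guesses are wrong. On that event,
$$
\frac h8\,bm\le\|(\widehat B-B)\mathbf 1\|_1\le h\,\|\widehat\Sigma-\Sigma\|_{\rm op}.
$$
Since $bm$ is at least a constant multiple of (8), this completes the proof of Theorem 2. ∎
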